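# A Sharp Lower Bound for the Pure-Noise Bias of the Minimized SURE over Continuous Thresholding Functions of Sublogarithmic Slope

Claude

*Autonomous unpublished manuscript*

**Abstract:** In wavelet denoising, the threshold is often chosen by minimizing Stein's unbiased risk estimate (SURE), which is available for many continuous functions lying between soft and hard thresholding. Minimization destroys unbiasedness: the mean of the minimized estimate falls below the risk of the best fixed threshold. This paper asks how small the bias can be made by the choice of the thresholding function. We consider $N$ coefficients in white Gaussian noise of known variance $\sigma^2$ and thresholds not exceeding the universal one. For pure noise, the bias is at least of order $\sigma^2\ln N$ throughout the class, and it is at least $(1/4-o(1))\sigma^2\ln N$ if the slope of the function is $o(\ln N)$. The constant $1/4$ comes from Hardy's inequality and is attained by an explicit function. Soft thresholding, SCAD and other standard functions with fixed shape parameters have asymptotically at least eight times this bias. The slope condition cannot be relaxed to $O(\ln N)$. Uniformly over all signals, the risk of the new function with the SURE threshold is asymptotically equivalent to its best fixed-threshold risk plus $\frac14\sigma^2\ln N$. For soft thresholding, the added term is $2\sigma^2\ln N$.

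**Keywords:** wavelets; thresholding function; unbiased risk estimate; excess optimism; Hardy's inequality

**MSC:** 62G20

## 1. Introduction

An orthogonal wavelet transform concentrates a piecewise smooth signal in a few coefficients and leaves white Gaussian noise white. Noise can therefore be suppressed by thresholding the coefficients [1]. Hard thresholding is discontinuous, while soft thresholding shifts all large coefficients, and so many intermediate functions have been proposed [2–7]. Their continuity makes Stein's risk estimate [8] available, and, following Donoho and Johnstone [9], the threshold is chosen to minimize it. Johnstone [10] described a general class of such functions. For this class, under regularity conditions, Kudryavtsev and Shestakov [11] proved that the minimized estimate, centered at the minimal risk, is strongly consistent and asymptotically normal. Their limit law is the same for all functions, so it gives no reason to prefer one of them.

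The fluctuations in that limit law come from a term that does not depend on the threshold and has mean zero. The *mean* of the same statistic does depend on the function, and it measures how far the minimization fits the noise. This effect matters most for very sparse signals, for which the SURE threshold is replaced by a fixed one in [9]. The bound obtained there for the cost of minimization is of order $\sqrt N$ up to logarithms. Tibshirani and Rosset [12] introduced the related notion of excess optimism and proved that it is nonnegative for soft thresholding. Bellec and Zhang [13] studied the variance of SURE and selection among finitely many Lipschitz estimators. Closest to our question is the work of Sardy [14], who showed that smoothing a thresholding function reduces the total variation of SURE and observed gains in simulations. To our knowledge, the best possible shape has not been determined.

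The purpose of this paper is to determine it, to first order, among functions of slope $o(\ln N)$. In units of the squared universal threshold $2\sigma^2\ln N$, the least bias for pure noise is $1/8$, whereas soft thresholding gives $1$ (Theorems 1 and 2). For the optimal function and for soft thresholding, the same constants enter a formula for the true risk that holds uniformly over all signals. When the minimal soft-thresholding risk is $o(N)$, the smaller constant costs nothing to first order (Theorem 3).

The lower bounds concern the SURE rule only. Thresholds based on the false discovery rate can avoid a logarithmic additive term for sparse signals [15].

## 2. Data Model and Thresholding Functions

We number the processed wavelet coefficients by a single index:
$$Y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,N,$$
where the $\epsilon_i$ are independent and have distribution $N(0,\sigma^2)$. These may be all the coefficients or those of one scale. The variance is known, and by rescaling **we take $\sigma=1$**. The universal threshold is then $U=\sqrt{2\ln N}$. We write $Z$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi(x)=P(Z>x)$. Note that $N\bar\Phi(U)=O(1/U)$.

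Let $\mathcal H$ be the class of functions
$$\rho(y,T)=(y-h(y,T))\,\mathbb I(|y|>T),$$
where $h$ is odd in $y$, $0\le h(y,T)\le T$ for $y\ge T$, and $h(T,T)=T$. We also require that $\rho$ be Lipschitz in $y$ for each $T$ and continuous in $T$ for each $y$. The function may depend on $N$. Its derivative in $y$ is denoted by $\rho'$ and is set to zero for $|y|\le T$. In [11], the derivatives of $h$ are additionally bounded by $CT^\theta$; for $\theta<2$, this makes the slope $o(\ln N)$ at all $T\le U$.

The loss, the risk and its unbiased estimate are
$$L(T)=\sum_{i}(\rho(Y_i,T)-\mu_i)^2,\qquad R(T)=EL(T),$$
$$\hat R(T)=\sum_i\big[(Y_i-\rho(Y_i,T))^2+2\rho'(Y_i,T)-1\big].$$
Let $T_{\min}$ and $T_S$ minimize $R$ and $\hat R$, respectively, over $[0,U]$. We study the bias
$$B_N=R(T_{\min})-E\hat R(T_S)\ge0 .$$
For a general $\rho$, the value $\hat R(T_S)$ is understood as the infimum, which is assumed to be measurable.

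Two functions will be analyzed exactly. The first is $\rho_{\rm soft}(y,T)=\operatorname{sgn}(y)(|y|-T)_+$. The second is the odd function that vanishes for $|y|\le T$ and, for $y>T$, equals
$$\rho_*(y,T)=y-T+\beta,\qquad \beta=\frac{z}{z+T}-\frac1{1+T},\qquad z=e^{(y^2-T^2)/4}.\tag{1}$$
Since $0\le\beta\le T/(1+T)$, it belongs to $\mathcal H$ and satisfies $h\ge(T-1)_+$ for $y\ge T$. It differs from soft thresholding by less than one standard deviation of the noise. For both functions, $\hat R$ is lower semicontinuous, so its minimum is attained.

**Remark 1.** The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $N$, $T$ or $\mu$. The number $N$ is assumed to be large, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

## 3. Fluctuations of the Risk Estimate

Put $g=2y\rho-\rho^2-2\rho'$ and
$$G(T)=\sum_i g(Y_i,T),\qquad W(T)=\sum_i\big[\epsilon_i(\rho(Y_i,T)-\mu_i)-\rho'(Y_i,T)\big],\qquad Q=\sum_i(\epsilon_i^2-1).$$
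Then $EW(T)=0$ by Stein's identity, and
$$\hat R(T)=\sum_i(Y_i^2-1)-G(T)=L(T)-2W(T)+Q.\tag{2}$$
For $\mu=0$, the summands of $W$ are the values of $w=y\rho-\rho'$, and
$$G=2W-L,\qquad R(U)\le NEZ^2\mathbb I(|Z|>U)=O(U),\qquad B_N=E\sup_{T\le U}G(T)+O(U).\tag{3}$$
In this case, $R$ is continuous and $R(0)=N$. Thus, for every fixed $x>0$, the equation $R(T)=xU^2$ has a solution in $[0,U]$.

We begin with Stein's variance identity [8,13] and two Gaussian forms of Hardy's inequality.

**Lemma 1.** *Let $\rho,\tilde\rho$ be Lipschitz functions, with corresponding $w,\tilde w$, all evaluated at $Z$. Then*
$$Ew\tilde w=E\rho\tilde\rho+E\rho'\tilde\rho'.\tag{4}$$
*If $\rho$ is odd and vanishes on $[-T,T]$, where $T\ge3$, then*
$$Ew^2\ge\frac{T^2}{4}E\rho^2,\qquad \|Z\rho\|_4\le6\|\rho'\|_4.\tag{5}$$

**Proof.** Identity (4) follows from $EZ^2\rho\tilde\rho=E\rho\tilde\rho+EZ(\rho\tilde\rho)'$. Integration by parts gives
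$$\int_T^\infty w\rho\varphi=\frac12\int_T^\infty y\rho^2\varphi,\qquad \int_T^\infty y^4\rho^4\varphi=\int_T^\infty(3y^2\rho^4+4y^3\rho^3\rho')\varphi .$$
Apply the Cauchy–Schwarz inequality to the first identity. In the second, use $3y^2\le y^4/3$ and Hölder's inequality. $\square$

The first inequality in (5) is nearly an equality when $\rho'\approx y\rho/2$, that is, when $\rho$ grows like $e^{y^2/4}$. This is the reason for the choice (1).

**Lemma 2.** *Let $\rho\in\mathcal H$, $\mu=0$, and let $T=T_N\le U$ satisfy $R(T)/U^2\to x\in(0,\infty)$. Then $T/U\to1$. If also $\kappa=\sup_y|\rho'(y,T)|=o(U^2)$, then $d^2=\operatorname{Var}W(T)$ satisfies*
$$d^2\ge(x/4-o(1))U^4,\qquad NEw^4=o(U^4d^2),\qquad \operatorname{Var}L(T)=o(d^2).$$
*Consequently, $(G(T)+R(T))/(2d)\Rightarrow N(0,1)$.*

**Proof.** Since $|\rho|\ge(|y|-T)_+$, we have $R(T)\ge2N\bar\Phi(T+1)$, and hence $T/U\to1$. Lemma 1 gives $d^2\ge T^2R(T)/4$ and $NE\rho'^4\le\kappa^2d^2$. Therefore,
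$$NEw^4\le7^4\kappa^2d^2,\qquad \operatorname{Var}L(T)\le NE\rho^4\le6^4\kappa^2d^2/T^4.$$
The last assertion follows from Lyapunov's theorem. $\square$

The next statement is a standard maximal inequality.

**Lemma 3.** *Let $f_i$ be independent right-continuous random functions on a compact interval. Let $V_i$ bound the total variation of $f_i$ plus its absolute value at the left endpoint. Then, for $q\ge2$,*
$$\Big\|\sup_t\Big|\sum_i(f_i(t)-Ef_i(t))\Big|\Big\|_q\le C_q\Big\|\Big(\sum_iV_i^2\Big)^{1/2}\Big\|_q .$$

**Proof.** By symmetrization, it suffices to bound $\sum_i\pm f_i(t)$, with independent random signs, conditionally on the functions. By the Jordan decomposition, we may take $f_i$ nondecreasing with values in $[0,V_i]$. For $t<t'$,
$$\sum_i(f_i(t')-f_i(t))^2\le\sum_iV_if_i(t')-\sum_iV_if_i(t).$$
Thus the curve $(f_i(t))_i$ is covered by at most $1+\delta^{-2}\sum_iV_i^2$ Euclidean balls of radius $\delta$. The entropy bound for sub-Gaussian processes [16, Sections 2.2 and 2.3] completes the proof. $\square$

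**In the rest of this section, $\rho$ is $\rho_{\rm soft}$ or $\rho_*$.** For soft thresholding, put $\beta=0$. Define
$$D(y,T)=\big(1+(1+T)\beta(|y|,T)\big)\mathbb I(|y|>T)\le1+T .$$
For $y>T$, we have
$$1\le\rho'\le2D,\qquad -2D\le\partial_T\rho\le0,\qquad |\partial_T\rho'|\le(1+T)D.\tag{6}$$
This is obvious for $\rho_{\rm soft}$. For $\rho_*$, put $p=z/(z+T)$. Then
$$D=(1+T)p,\qquad \rho'=1+\frac y2p(1-p),\qquad \partial_Tp=-\frac{(1+T^2/2)p}{z+T},$$
and (6) follows because $z\ge1+(y-T)^2/4\ge y-T$. These formulas also show that $D(y,t)\le2D(y,T)$ for $T\le t\le T+1$. The only jump of $t\mapsto\rho'(y,t)$ is at $t=|y|$, and its size is at most $2$. In particular, the slope of $\rho_*$ is $O(U)$.

**Lemma 4.** *Let $Y\sim N(m,1)$ and $r=E(\rho(Y,T)-m)^2$. Then*
$$r\ge c\min\{m^2,(1+T)^2\},\qquad ED^2(Y,T)\le C(1+T)^2r.\tag{7}$$
*Consequently, for every signal,*
$$R(T)\ge\frac{cN\bar\Phi(T)}{(1+T)^2},\qquad\text{and}\qquad R(T)\ge4U^4\ \text{ for }T\le U-1.\tag{8}$$

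**Proof.** We may assume that $m\ge0$. On the event $Y\le m-1$, the bound $h\ge(T-1)_+$ gives $\rho(Y,T)\le(m-\max\{1,T\})_+$. This proves the first inequality.

Put $a=1/(1+T)$. We claim that $P(|Y|>T)\le Cr/a^2$. For $m\ge a$, this follows from the first inequality. For $m<a$,
$$P(|Y|>T)\le2\bar\Phi(T-a)\le C\bar\Phi(T+2a)\le CP(Y<-T-a),$$
and $|\rho-m|\ge a$ on the last event, which proves the claim. Moreover, on $|Y|>T$,
$$\beta\le\min\{|\rho|,1\}\le|\rho-m|+\min\{m,1\},$$
and the right-hand side has second moment at most $Cr$. This proves (7). Finally, $ED^2\ge\bar\Phi(T)$ and $N\bar\Phi(U-1)\ge ce^U/U$, which gives (8). $\square$

Denote
$$A(T)=\sqrt{R(T)+U^2},\qquad \Xi=\sup_{T\le U}\frac{2|W(T)|+|L(T)-R(T)|}{UA(T)} .$$

**Lemma 5.** *For every signal, $\|\Xi\|_{16}\le CU^{1/8}$. Also, $\|L(T)-R(T)\|_{16}\le CUA(T)$ for each $T\le U$.*

**Proof.** Consider a block $[T,T+1/U]\cap[0,U]$. By (6), (7) and the Cauchy–Schwarz inequality, $|R'(t)|\le CUR(t)$. Hence $A$ changes by at most a constant factor on the block. Put
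$$e_i=|\rho(Y_i,T)-\mu_i|+D(Y_i,T)/U.$$
Then $e_i\le|\epsilon_i|+U+2$ and $\sum_iEe_i^2\le CR(T)$. By (6), Lemma 3 applies on the block to the summands of both $W$ and $L$ with $V_i=C(U+|\epsilon_i|)e_i$.

For independent nonnegative variables $\eta_i$, Rosenthal's inequality states that $E(\sum\eta_i)^8\le C[(\sum E\eta_i)^8+\sum E\eta_i^8]$. It gives
$$\Big\|\sum_ie_i^2\mathbb I(|\epsilon_i|\le2U)\Big\|_8\le CA^2(T),\qquad \Big\|\sum_i\epsilon_i^4\mathbb I(|\epsilon_i|>2U)\Big\|_8\le C.$$
Thus $\|\sum_iV_i^2\|_8\le CU^2A^2(T)$, and the suprema of $|W|$ and $|L-R|$ over the block have $L^{16}$ norms at most $CUA(T)$. It remains to add the sixteenth moments of the normalized suprema over at most $U^2+1$ blocks. $\square$

We can now describe the minimization for pure noise. Let $\xi$ be a standard Wiener process, and set
$$X(v)=\sqrt2\,\xi(v)-v,\quad\alpha=1\quad\text{for }\rho_{\rm soft};\qquad\qquad X(v)=Z\sqrt v-v,\quad\alpha=\tfrac18\quad\text{for }\rho_*.$$
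In both cases, $X$ has an almost surely unique maximizer on $[0,\infty)$, and
$$E\max X=E\operatorname{argmax}X=\alpha.\tag{9}$$
Indeed, in the second case, both variables equal $Z_+^2/4$. In the first, $\max_v(\sqrt2\xi(v)-\lambda v)$ is exponential with mean $1/\lambda$. Differentiating this mean at $\lambda=1$, which is justified by convexity, gives the mean of the maximizer.

**Lemma 6.** *Let $\mu=0$ and $I=[U-1,U]$. Let $\hat T\in I$ be random, with $G(\hat T)\ge\max_IG-\delta_NU^2$ for some numbers $\delta_N\to0$. Then*
$$G(\hat T)/U^2\Rightarrow\max X,\qquad L(\hat T)/U^2\Rightarrow\operatorname{argmax}X,$$
*and both sequences are uniformly integrable.*

**Proof.** *Step 1: finite-dimensional distributions.* For $T\in I$, put $n(T)=2N\varphi(T)/U$ and substitute $s=(y^2-T^2)/2$. Then $z=e^{s/2}$ and
$$2N\varphi(y)\,dy=n(T)z^{-2}(U/y)\,ds.$$
Let $\ell=1$ for $\rho_{\rm soft}$ and $\ell=\ln U$ for $\rho_*$. We claim that, uniformly in $T\in I$,
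$$R(T)\sim v(T)U^2,\qquad\text{where } v(T)=2\ell n(T)/U^4.\tag{10}$$
For $\rho_{\rm soft}$, this follows from $y-T=2s/(y+T)$ by dominated convergence. For $\rho_*$,
$$\frac{T\rho}{z}=\frac{T(y-T)}z+\frac T{1+T}\cdot\frac{1-1/z}{1+z/T},\qquad \frac{\rho'}z=\frac1z+\frac{y}{2T(1+z/T)^2}.$$
These two expressions are bounded and are $O(e^{-(s-2\ell)/4})$ for $s\ge2\ell$. They tend to $1$ and $1/2$, respectively, uniformly for $\sqrt\ell\le s\le2\ell-\sqrt\ell$. This gives (10).

We use $v$ as the parameter in place of $T$. It ranges over $[v_-,v_+]$, where $v_-=v(U)\to0$ and $v_+\to\infty$. Let $T\le T'$ correspond to fixed $v\ge v'>0$. For $\rho_{\rm soft}$,
$$NE\rho'(Z,T)\rho'(Z,T')\sim n(T')=U^4v'/2 .$$
For $\rho_*$, write $\varphi(y)=\sqrt{\varphi(T)\varphi(T')}/(zz')$, where $z'$ corresponds to $T'$. The two values of $s$ differ by the constant $\ln(v/v')$, so
$$NE\rho'(Z,T)\rho'(Z,T')\sim\frac{2\ell}4\sqrt{n(T)n(T')}=U^4\sqrt{vv'}/4 .$$
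The other term in (4) contributes only $O(U^2)$. By the bounds of Lemma 2 and Lyapunov's theorem, the finite-dimensional distributions of $X_N=G/U^2$ converge to those of $X$. Also, $L/U^2\to v$ in probability. Since $L$ is monotone by (6), this convergence is uniform for bounded $v$.

*Step 2: convergence of processes.* Put $\bar X_N=(G+R)/U^2$. Consider $\Delta=[T,T+\delta/U]\cap I$ with $0<\delta\le1$, and let $v=v(T)$. By (6) and $|y-\rho|\le U$, the variation of $g(y,\cdot)$ on $\Delta$ is at most
$$V(y)=C\delta D(y,T)+4\,\mathbb I(T<|y|\le T+\delta/U)\le CU.$$
By (7) and (10), $NEV^2\le C\delta vU^4$. Lemma 3 now bounds the oscillation:
$$E\big(\operatorname{osc}_\Delta\bar X_N\big)^4\le C(\delta^2v^2+\delta v/U^2).\tag{11}$$
A fixed compact set of positive values of $v$ is covered by $O(1/\delta)$ such intervals. Hence $\bar X_N$ is asymptotically equicontinuous on it.

Since $|g(y,U)|\le Cy^2\mathbb I(|y|>U)$, we have $\|\bar X_N(v_-)\|_4\le CU^{-1/4}$. Across an interval of length $1/U$, the parameter $v$ changes by a factor between $e^{1/2}$ and $e$. Summing the fourth roots of (11) with $\delta=1$, we obtain, for all $a>0$,
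$$\Big\|\sup_{v\le a}|\bar X_N(v)|\Big\|_4\le C(\sqrt a+U^{-1/4}).\tag{12}$$
Therefore $X_N$, extended as a constant to $[0,v_-]$, converges weakly to $X$ in the uniform metric on every interval $[0,a]$.

*Step 3: tails.* Let $x\ge1$. Applying (12) with $a=2^jx$, $j\ge0$, we see that, with probability at least $1-C/x^2$,
$$|\bar X_N(v)|\le\max\{v,x\}/8\quad\text{for all }v.$$
By (10), $X_N(v)\le\bar X_N(v)-v/2$. On this event, therefore, $\max X_N\le x/8$, and $X_N(v)<-x/4$ for $v>x$. On the other hand,
$$X_N(v(\hat T))\ge X_N(v_-)-\delta_N\ge-x/4.$$
Hence $v(\hat T)\le x$ and $|G(\hat T)|\le xU^2$. Furthermore, $L(\hat T)$ is then at most the loss at $v=\min\{x,v_+\}$. By Lemma 5, that loss exceeds $3xU^2$ with probability at most $C/x^8$.

These bounds prove the uniform integrability and the tightness of $v(\hat T)$. Tight approximate maximizers of processes converging locally uniformly to a continuous process with a unique maximizer converge to that maximizer in distribution [16, Theorem 3.2.2]. Together with Steps 1 and 2, this proves the lemma. $\square$

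## 4. Asymptotic Properties of the Minimized Risk Estimate

**Theorem 1.** *Let $\mu=0$ and $\rho\in\mathcal H$.*

*(a) Without further assumptions, $\liminf B_N/U^2\ge10^{-6}$.*

*(b) If $\sup_{T\le U}\sup_y|\rho'(y,T)|=o(\ln N)$, then*
$$\liminf_{N\to\infty}P\Big(\sup_{T\le U}G(T)>xU^2\Big)\ge P(Z_+^2/4>x)\quad\text{for all }x>0,\tag{13}$$
*and*
$$\liminf_{N\to\infty}B_N/U^2\ge1/8.$$

**Proof.** We begin with (b). Choose $T$ with $R(T)=xU^2$. The event $G(T)>xU^2$ is the event $(G(T)+R(T))/(2d)>xU^2/d$. By Lemma 2, the variable on the left is asymptotically standard normal, and $xU^2/d\le2\sqrt x+o(1)$. This proves (13).

Next, $|g(y,U)|\le Cy^2\mathbb I(|y|>U)$, so that $E|G(U)|=O(U)$. Thus $E\sup G\ge E(\sup G)_+-O(U)$. Integrate (13) over $x$ and use Fatou's lemma, (3) and $EZ_+^2/4=1/8$.

For (a), take $x=10^{-3}$ and $a=\sqrt x\,U$, and choose $T$ with $R(T)=a^2$. By Lemma 2, $T\sim U$. Put $H=G(T)-G(U)$. By (3),
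$$B_N\ge EH_+-O(U),\qquad -a^2\le EH\le0.$$
Let $k:[0,\infty)\to[0,1]$ be continuous, and put
$$K(u)=\int_0^uk,\qquad u_j=|\rho(Y_j,T)|,\qquad k_j=k(u_j)\mathbb I(|Y_j|\le U).$$
Note that $g(Y_j,U)k_j=0$. Integration by parts over $[T,U]$ gives
$$J:=NEg(Y_1,T)k_1=NE\big[2|Y_1|(u_1k(u_1)-K(u_1))-u_1^2k(u_1);\ |Y_1|\le U\big]-O(U),$$
where $O(U)$ is the boundary term. Since $NE[u_1^2;|Y_1|\le U]=a^2-O(U)$, one of the events $\{u_1>a\}$ and $\{u_1\le a\}$ contributes at least $a^2/3$ to this quantity.

In the first case, take $k(u)=\min\{u^2/U^2,1\}$. As $u_1\le|Y_1|$, the expression in brackets is at least $Tu_1^3/(3U^2)$. Hence $J\ge x^{3/2}U^2/10$. The number $\pi_N=(1-Ek_1)^{N-1}$ is at least $1-x$. By independence,
$$EH_+\ge EH\Big(1-\prod_j(1-k_j)\Big)=(1-\pi_N)EH+\pi_NJ\ge\Big(\frac{(1-x)x^{3/2}}{10}-x^2\Big)U^2 .$$

In the second case, take $k(u)=\min\{u/a,1\}$. Then $uk(u)-K(u)=\min\{u,a\}^2/(2a)$, and hence $J\ge(\sqrt x/4-x)U^2$. The complex variables $\omega_j=\sqrt{1-k_j^2}+\mathrm ik_j$ have modulus one, and $|E\omega_1|\ge1-Ek_1^2\ge1-1/N$. Therefore,
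$$E|H|\ge\Big|EH\prod_j\omega_j\Big|\ge J/e,\qquad 2EH_+=E|H|+EH\ge J/e-xU^2.$$
In both cases, $EH_+\ge2\cdot10^{-6}U^2$. $\square$

The next theorem shows that $\rho_*$ attains both bounds in part (b). It also gives the risk of the resulting signal estimate.

**Theorem 2.** *Let $\rho=\rho_*$ and $\alpha=1/8$, or $\rho=\rho_{\rm soft}$ and $\alpha=1$. Then, uniformly over all $\mu\in\mathbb R^N$,*
$$EL(T_S)=(1+o(1))\big(R(T_{\min})+\alpha U^2\big).\tag{14}$$
*Uniformly over the signals with $R(T_{\min})\le U^{5/2}$,*
$$B_N=(\alpha+o(1))U^2,\qquad EL(T_S)-R(T_{\min})=(\alpha+o(1))U^2.\tag{15}$$
*For $\mu=0$, the variables $G(T_S)/U^2$ are uniformly integrable and converge in distribution to $\max X$.*

**Proof.** It suffices to consider an arbitrary sequence of signals. Write $R_0=R(T_{\min})$ and $A_0=A(T_{\min})$. By (2), the inequality $\hat R(T_S)\le\hat R(T_{\min})$ implies
$$A^2(T_S)-A_0^2\le U\Xi\,(A(T_S)+A_0).$$
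Thus $A(T_S)\le A_0+U\Xi$, and Lemma 5 yields
$$\|L(T_S)-R_0\|_2+\|\hat R(T_S)-Q-R_0\|_2\le C(U^{9/8}A_0+U^{9/4}).\tag{16}$$
If $R_0>U^{5/2}$, the right-hand side is $o(R_0)$, which proves (14) in this case.

Now let $R_0\le U^{5/2}$. We reduce the problem to pure noise. By (8), $T_{\min}\in I=[U-1,U]$. Also, $T_S\in I$ whenever $\Xi\le U/2$, and $P(\Xi>U/2)=O(U^{-14})$. For $\mathcal K=\{i:|\mu_i|>U/2\}$, inequality (7) gives
$$|\mathcal K|\le CU^{1/2},\qquad\sum_{i\notin\mathcal K}\mu_i^2\le CU^{5/2}.$$
By Taylor's formula, for $|m|\le U/2$,
$$\int_{U-1}^\infty|\varphi(y-m)+\varphi(y+m)-2\varphi(y)|\,dy\le m^2\int_{U-1}^\infty\varphi''(y-U/2)\,dy\le m^2N^{-1/5}.\tag{17}$$
Hence the data can be coupled with a pure-noise sample $(Y_i^\circ)$ so that, on an event $\mathcal E$ of probability $1-O(U^{-14})$, we have $T_S\in I$ and
$$\max\{|Y_i|,U-1\}=\max\{|Y_i^\circ|,U-1\}\quad\text{for all }i\notin\mathcal K.$$
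Quantities computed from this sample are marked by $\circ$.

For $T\in I$, we have $|\rho(y,T)-\rho(y,U)|\le2\,\mathbb I(|y|>U-1)$. By (6), the even function $g(y,T)-g(y,U)$ is therefore bounded in absolute value by $CU\,\mathbb I(|y|>U-1)$. It follows that, on $\mathcal E$, for all $T\in I$,
$$\big|G(T)-G(U)-G^\circ(T)+G^\circ(U)\big|\le CU^{3/2},\tag{18}$$
$$\big|L(T)-L(U)-L^\circ(T)+L^\circ(U)\big|\le C\sum_{i\in\mathcal K}(U+|\epsilon_i|+|Y_i^\circ|)+4\sum_{i\notin\mathcal K}|\mu_i|\mathbb I(|Y_i|>U-1).\tag{19}$$
The right-hand side of (19) has mean $O(U^{3/2})$. Indeed, by (17) and the Cauchy–Schwarz inequality, its last sum has mean at most
$$C\sqrt N\,U^{5/4}\bar\Phi(U-1)+CU^{7/2}N^{-1/5}\to0.$$
The same bound on $g(y,T)-g(y,U)$, together with (17) and the monotonicity of $R^\circ$, gives
$$0\le R(U)-R_0=E[G(T_{\min})-G(U)]\le R^\circ(U)-R^\circ(T_{\min})+CU^{3/2}\le CU^{3/2}.\tag{20}$$

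Let $\hat T=T_S$ on $\mathcal E$, and let $\hat T$ maximize $G^\circ$ over $I$ otherwise. By (18), Lemma 6 applies to $\hat T$ and the sample $(Y_i^\circ)$. The complement of $\mathcal E$ contributes $o(U^2)$ to all expectations below. For the pure-noise terms, this follows from uniform integrability and $EL^\circ(U)+E|G^\circ(U)|=O(U)$. For $L(T_S)-L(U)$ and $G(T_S)-G(U)$, it holds because their $L^2$ norms are $O(U^{5/2})$ by (16), (20) and Lemma 5. Thus, by (9),
$$R(U)-E\hat R(T_S)=E[G(T_S)-G(U)]=EG^\circ(\hat T)+o(U^2)=(\alpha+o(1))U^2,$$
$$EL(T_S)-R(U)=EL^\circ(\hat T)+o(U^2)=(\alpha+o(1))U^2.$$
Together with (20), this proves (15) and the remaining case of (14). The last assertion follows by taking $Y^\circ=Y$. $\square$

**Remark 2.** The excess optimism of [12] is the sum of the two quantities in (15). For these signals, in the original units, it is asymptotic to $4\sigma^2\ln N$ for soft thresholding and to $\frac12\sigma^2\ln N$ for $\rho_*$.

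In (14), each function is compared with its own minimal risk. Denote these minimal risks by $\mathcal R_{\rm soft}$ and $\mathcal R_*$. For sparse signals, a common benchmark can be used.

**Theorem 3.** *Let $\eta_N\to0$, and let each function be used with its own SURE threshold. Uniformly over the signals with $\mathcal R_{\rm soft}\le\eta_NN$,*
$$EL_*(T_S)=(1+o(1))\big(\mathcal R_{\rm soft}+\tfrac14\ln N\big),\qquad EL_{\rm soft}(T_S)=(1+o(1))\big(\mathcal R_{\rm soft}+2\ln N\big).$$

**Proof.** Let $\rho$ be either function and $T\ge1$. Let $f(y)$ lie between $0$ and $\rho(y,T)$, with $|f-\rho|\le1$. In the notation of Lemma 4,
$$E(f(Y)-m)^2\le(1+C/T)\,r.\tag{21}$$
For $|m|\le T/2$, this follows from
$$(f-m)^2\le(\rho-m)^2+m^2\mathbb I(|Y|>T),$$
since $P(|Y|>T)\le2\bar\Phi(T/2)$ and $r\ge cm^2$. For $|m|>T/2$, it follows from Minkowski's inequality and $r\ge cT^2$.

Let $T_1$ be the best fixed threshold for $\rho_{\rm soft}$. By (8), $T_1\to\infty$ uniformly. Put $T_2=\min\{T_1+1,U\}$, and let $f(y)$ be whichever of $\rho_{\rm soft}(y,T_1)$ and $\rho_*(y,T_2)$ is smaller in absolute value. By (21), the total risk of $f$ is at most $(1+o(1))\mathcal R_{\rm soft}$.

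If $T_2=T_1+1$, then $f=\rho_*(\cdot,T_2)$. Otherwise, $T_1>U-1$ and $|\rho_*(y,U)-f(y)|\le\mathbb I(|y|>U)$. In that case, (7) and (17) give
$$\sum_iP(|Y_i|>U)\le1+C\mathcal R_{\rm soft}/U^2.$$
In both cases, $\sqrt{\mathcal R_*}\le(1+o(1))\sqrt{\mathcal R_{\rm soft}}+1$.

In particular, $\mathcal R_*=o(N)$, so the best fixed threshold for $\rho_*$ also tends to infinity. Applying (21) at that threshold with $f=\rho_{\rm soft}$, we get $\mathcal R_{\rm soft}\le(1+o(1))\mathcal R_*$. Thus $\mathcal R_*-\mathcal R_{\rm soft}=o(\mathcal R_{\rm soft}+U^2)$, and (14) completes the proof. $\square$

## 5. Examples

**Signals with a fixed number of nonzero coefficients.** Suppose that at most $k$ coefficients are nonzero, with $k$ fixed. Then $\mathcal R_{\rm soft}\le k(1+U)^2+O(U)$. By (8), the best threshold is at least $U-1$, so this bound is attained up to $o(U^2)$ when $k$ coefficients are very large. By Theorem 3, the maximal risk with the SURE threshold is asymptotic to $(2k+2)\ln N$ for soft thresholding and to $(2k+\frac14)\ln N$ for $\rho_*$.

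**Standard thresholding functions.** The usual functions are nearly linear at distances of order $1/T$ above the threshold. None of them can improve on the constant of soft thresholding.

**Proposition 1.** *Let $\rho\in\mathcal H$ not depend on $N$. Suppose that a positive function $\kappa(T)=o(T^2)$ satisfies $\kappa(T')/\kappa(T)\to1$ whenever $T\to\infty$ and $T'/T\to1$. Suppose also that*
$$\sup_y|\rho'(y,T)|\le C\kappa(T),\qquad \rho'(T+s/T,T)/\kappa(T)\to1\quad(T\to\infty),$$
*uniformly for bounded $s>0$. Then $\liminf B_N/U^2\ge1$ for $\mu=0$.*

**Proof.** For $T\sim U$, dominated convergence gives $R(T)\sim2\kappa^2(U)n(T)/U^2$, where $n(T)=2N\varphi(T)/U$. For fixed $v\ge v'>0$, choose $T,T'$ with $R(T)=vU^2$ and $R(T')=v'U^2$. Both are asymptotic to $U$ by Lemma 2, and hence $T(T'-T)\to\ln(v/v')$. Dominated convergence also gives
$$NE\rho'(Z,T)\rho'(Z,T')\sim\kappa^2(U)n(T')\sim U^4v'/2.$$
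By (4) and Lemma 2, the finite-dimensional distributions of $G/U^2$ converge to those of $\sqrt2\xi(v)-v$. Taking maxima over increasing finite sets of $v$, we get $\liminf P(\sup G>xU^2)\ge e^{-x}$ for $x>0$. We conclude as in Theorem 1(b). $\square$

For a fixed shape parameter $\lambda$, the proposition covers the following functions, written for $y>T$:

- the hyperbolic tangent function $y-T+T\tanh(\lambda(y-T)/T)$ [4], with $\kappa=1+\lambda$;
- the hybrid function $y-y^{1-\lambda}T^\lambda$, $\lambda>1$ [5], with $\kappa=\lambda$;
- the sigmoid function $y-T+T\tanh(\lambda(y-T)/2)$ [6], with $\kappa=1+\lambda T/2$;
- firm thresholding with upper threshold $\lambda T$, $\lambda>1$ [2], with $\kappa=\lambda/(\lambda-1)$;
- SCAD [3] and smooth SCAD [7], with $\kappa=1$.

**A function of logarithmic slope.** When the slope is of order $\ln N$, a single observation can change $G$ by an amount of order $U^2$. The normal approximation then fails, and the bound $1/8$ can fail with it.

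**Proposition 2.** *There are functions $\rho\in\mathcal H$, depending on $N$, with $\sup_{T\le U}\sup_y|\rho'(y,T)|=O(\ln N)$ and $\limsup B_N/U^2<1/8$ for $\mu=0$.*

**Proof.** Put $t(y)=2N\bar\Phi(|y|)$, so that the $t_i=t(Y_i)$ are independent and uniform on $(0,N)$. Fix $\nu>0$, on which constants may depend, and let $M=\sqrt U$. Define
$$q_0(t)=\min\Big\{1,\frac{2\nu}{\nu+t}\Big\},\qquad \chi(t)=(1-t/M)_+,\qquad q=\chi q_0,\qquad \psi(y)=\operatorname{sgn}(y)q(t(y)).$$
Let $\tau(T)\in[0,1]$ be continuous, equal to $0$ where $t(T)\le U^2$, and equal to $1$ where $t(T)\ge U^3$. Take
$$\rho(y,T)=\rho_*(y,T)+a(T)\psi(y),\qquad a(T)=\tau(T)(T-1)_+ .$$
When $a(T)>0$, the function $\psi$ vanishes on $[-T,T]$. Since $h\ge(T-1)_+$ for $\rho_*$, it follows that $\rho\in\mathcal H$. The relation $\varphi(y)/\bar\Phi(y)=y+O(1)$, $y>0$, gives $|\psi'|\le CU$ and $NE\psi'^2\le CU^2$. In particular, the slope of $\rho$ is $O(U^2)$.

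Let $G_*$ correspond to $\rho_*$, and put $\zeta_N=\max G_*/U^2$. As $\psi\rho_*\ge0$,
$$G\le G_*+aUS_1-a^2S_2,\qquad S_1=\frac2U\sum_i(Y_i\psi(Y_i)-\psi'(Y_i)),\quad S_2=\sum_iq^2(t_i).$$
By (4), $ES_1^2\le C$. Hence $(\sup G)_+/U^2$, which is at most $(\zeta_N)_++|S_1|$, is uniformly integrable by Theorem 2.

There are $O_P(M)$ points with $t_i<M$, and with probability tending to one all of them satisfy $|Y_i|\in I$. Therefore $S_1=\sum_i2(tq)'(t_i)+o_P(1)$. For $t<M$, direct differentiation gives
$$2(tq)'-q^2=\chi\,\mathbb I(t<\nu)+\chi(1-\chi)q_0^2-2tq_0/M.$$
Sum this identity over the points $t_i<M$. The sum of the second terms has mean $O(M^{-1}\ln M)$. The sum of the terms $2tq_0/M$ has mean tending to $4\nu$ and variance $O(1/M)$. Thus, with $\Pi=\#\{i:t_i<\nu\}$,
$$S_1-S_2=\Pi-4\nu+o_P(1).$$
Also, $S_2\le\Pi+S_3$, where $S_3=\sum_{t_i\ge\nu}q^2(t_i)$. We have $E\Pi=\nu$ and $ES_3\le2\nu$. Since $\tau S_1-\tau^2S_2=\tau(S_1-S_2)+\tau(1-\tau)S_2$, we obtain, uniformly on $I$,
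$$G/U^2\le G_*/U^2-4\nu\tau+\Pi+S_3/4+o_P(1).$$

Where $\tau<1$, we have $v(T)\le CU^{-1}\ln U$, so that $G_*/U^2=o_P(1)$ uniformly by (10) and (12). For $T<U-1$, inequality (8) gives $G_*\le-U^4$ on the event $\Xi\le U/2$. Thus $G$ is negative for all such $T$ with probability tending to one. Consequently,
$$(\sup G)_+/U^2\le(\zeta_N-4\nu)_++\Pi+S_3/4+o_P(1).$$
By uniform integrability, (3) and Theorem 2,
$$\limsup B_N/U^2\le E(Z_+^2/4-4\nu)_++3\nu/2 .$$
Since $P(Z>0)=1/2$, the right-hand side equals $1/8-\nu/2+o(\nu)$ as $\nu\to0$. It remains to choose $\nu$ small. $\square$

## 6. Conclusions

The shape of a thresholding function just above the threshold determines how strongly the minimization of SURE fits the noise. For pure noise, no function in $\mathcal H$ avoids a bias of order at least $\sigma^2\ln N$. Among functions of slope $o(\ln N)$, the least bias is asymptotic to $\frac14\sigma^2\ln N$ and is attained by (1). The standard functions listed above have asymptotically at least eight times this bias. When the minimal soft-thresholding risk is $O(\sigma^2\ln N)$, the function (1) also reduces the true risk of SURE-tuned soft thresholding at first order.

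These results are asymptotic. The limit for $\rho_*$ relies on the growth of $\ln\ln N$, so slow convergence should be expected, and the factor of eight is not claimed for practical sample sizes. When $R(T_{\min})>U^{5/2}$, formula (14) gives the risk to first order but does not identify the excess risk. Finally, without a restriction on the slope, the best constant in the pure-noise lower bound for $B_N/U^2$ lies in $[10^{-6},1/8)$; its value remains unknown.
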